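# Sharp Uniform in Bandwidth Central Limit Theorems for Integral Functionals of a Density

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine how small the bandwidths may be in the uniform in bandwidth central limit theorem of Giné & Mason (2008) for Levit's estimator of $\int\varphi(x,F,\dots,F^{(r)})\,dF$, and lower the smoothness required of the density from $s>3r-2$ to $s>2r-3/2$. For $r\ge2$, a half-sample jackknife of the estimator satisfies the theorem on a larger range, with an exact lower end, under the optimal condition $s>2r-7/4$. For still smaller bandwidths the limit is a non-constant Gaussian process.

key words: Efron–Stein inequality, jackknife, kernel density estimator, uniform in bandwidth

running headline: Sharp bandwidth ranges for integral functionals

## 1 Introduction

This article concerns the range of bandwidths over which kernel estimators of integral functionals of a density obey a central limit theorem [clt]. Typical functionals are

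$$\int\phi(f)\,dx,\qquad \int J(F)f^2\,dx,\qquad \int\Big(\frac{f'}{1+f}\Big)^2f\,dx .$$

The first is a generalized entropy, the second occurs in the efficacy of rank procedures, and the third is a regularized Fisher information. All have the form

$$T(F)=\int\varphi(x,\mathbf F(x))\,dF(x),\qquad \mathbf F=(F,F^{(1)},\dots,F^{(r)}).\tag{1}$$

Levit (1978) estimated $T(F)$ by averaging $\varphi$ over the sample, with leave-one-out kernel estimators in place of $\mathbf F$. Giné & Mason (2008, Theorem 1) proved that this estimator is asymptotically linear, uniformly over bandwidths within a constant factor of a given sequence.

We improve that theorem in three respects. First, the bandwidths vary independently over an interval $[a_n,b_n]$ whose endpoints may have different polynomial orders. Second, the assumptions on the smallest bandwidth and on the smoothness $s$ of $f$ are weakened as follows.

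| Result | Smallest bandwidth | Smoothness |
|---|---|---|
| Giné & Mason (2008) | $na_n^{4r-2}/\log^2(1/a_n)\to\infty$ | $s>3r-2$ |
| Levit's estimator, this article | $na_n^{4r-2}\to\infty$ | $s>2r-3/2$ |
| Its half-sample jackknife, $r\ge2$ | $na_n^{4r-3}\to\infty$ | $s>2r-7/4$ |

The last line uses one more derivative of $\varphi$. For non-degenerate $\varphi$, both new bandwidth conditions are necessary in the region where $F^{(r)}$ is consistently estimated. Third, for $r\ge2$ we find the limit process when $na_n^{4r-3}$ stays bounded. Higher order jackknives then attain the minimax rate for $r-3/4<s\le 2r-7/4$.

The optimal smoothness threshold and the minimax rates themselves are due to Bickel & Ritov (1988), Birgé & Massart (1995) and Laurent (1997). With $k=r-1$, efficient estimation is possible for $s>2k+1/4$, and below this value the best rate is $n^{-4(s-k)/(4s+1)}$. The estimators in those papers correct a pilot estimator by estimating the terms of a Taylor expansion, and the results are not uniform in the tuning parameters. Giné & Mason (2008, Theorem 4) reach the threshold uniformly in bandwidth for $\int (f^{(k)})^2$. As far as we know, for general $\varphi$ the uniform clt at the optimal smoothness, the exact bandwidth conditions and the limit process are new.

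Several of our tools have precedents.

- Mason, Nadaraya & Sokhadze (2010) apply McDiarmid's inequality to plug-in functionals. Moon *et al.* (2018) apply the Efron–Stein inequality to leave-one-out estimators of functionals without derivatives.
- Cattaneo, Crump & Jansson (2013) identify the bias caused by nonlinearity for weighted average derivatives, derive a necessary bandwidth condition from it, and remove it by a jackknife in the bandwidth. Our jackknife, in the sample size, is that of Quenouille (1956) and Schucany, Gray & Owen (1971); see also Koltchinskii (2022).
- Normal limits driven by a degenerate U-statistic appear in Hall (1984), whose martingale argument we follow, in Cattaneo, Crump & Jansson (2014), and in Robins *et al.* (2016).
- The use of the smoothness of the influence function to reduce the smoothing bias is known from Bickel & Ritov (2003) and Giné & Nickl (2008).

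The main step is to bound the fluctuations of the Taylor remainder rather than its size. We do this through the operator norm of a random kernel matrix. The bound has the exact order, is uniform in bandwidth without a logarithmic loss, and needs only a Lipschitz gradient.

Section 2 proves the uniform clt. Section 3 treats small bandwidths and necessity, and Section 4 verifies the hypotheses for Besov densities. The results we quote in proofs are stated in the Appendix.

## 2 Uniform in bandwidth clt for the Levit estimator and its jackknife

Let $X,X_1,X_2,\dots$ be i.i.d. with density $f=F'$, let $r\ge1$, and put $k=r-1$. Given kernels $K_1,\dots,K_r$ and $\mathbf h=(h_1,\dots,h_r)$, set $L_m=K_m^{(m-1)}$ and

$$\kappa_{m,h}(x)=h^{-m}L_m(x/h),\qquad \kappa_{\mathbf h}(x)=\big(I\{x>0\},\kappa_{1,h_1}(x),\dots,\kappa_{r,h_r}(x)\big).$$

Coordinates in $\mathbb R^{r+1}$ are numbered $0,\dots,r$. Levit's estimator is

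$$T_n(\mathbf h)=\frac1n\sum_{i=1}^n\varphi(X_i,Z_i),\qquad Z_i=\frac1{n-1}\sum_{j\ne i}\kappa_{\mathbf h}(X_i-X_j).$$

Fix an integer $q\ge1$. For $1\le j\le q$, split the first $jn_j$ observations into $j$ consecutive blocks of size $n_j=\lfloor n/j\rfloor$. Let $\bar T_{n,j}(\mathbf h)$ be the average of Levit's estimators computed on these blocks. For large $n$ define

$$T_{n,q}(\mathbf h)=\sum_{j=1}^q w_j\bar T_{n,j}(\mathbf h),\qquad w_j=\prod_{l\le q,\ l\ne j}\frac{n_j-1}{n_j-n_l}.$$

The $w_j$ are the Lagrange weights for extrapolation to $0$ from the nodes $1/(n_j-1)$. Hence

$$\sum_jw_j=1,\qquad \sum_jw_j(n_j-1)^{-i}=0\quad(1\le i<q),\qquad w_j\to(-1)^{j-1}\binom qj.\tag{2}$$

Thus $T_{n,1}=T_n$, and $T_{n,2}$ is the half-sample jackknife.

Write $\nabla\varphi=(\partial_0\varphi,\dots,\partial_r\varphi)$ for the gradient of $\varphi(x,\cdot)$, and let

$$\dot\varphi(x)=\nabla\varphi(x,\mathbf F(x)),\qquad g_m(x)=\partial_m\varphi(x,\mathbf F(x))f(x).$$

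We use the following conditions, in which $0<\beta\le1$ may be arbitrarily small.

**Condition A.** The weak derivatives $f,f',\dots,f^{(k)}$ are bounded.

**Condition B.** Each $K_m$ is integrable and $m-1$ times differentiable, $\int K_m=1$, $\int|z|^\beta|K_m(z)|dz<\infty$, and $L_m$ has bounded variation.

**Condition C.** The function $\varphi$ is measurable and $E\varphi^2(X,\mathbf F(X))<\infty$. Moreover, $\varphi(x,\cdot)$ and its partial derivatives of order at most $q$ are Lipschitz on $\mathbb R^{r+1}$, uniformly in $x$.

**Condition D.** For $1\le m\le r$ and some $p\in[2,\infty]$, the weak derivative $\chi_m=g_m^{(m-1)}$ is in $L_p(\mathbb R)$ and $\|\chi_m(\cdot+v)-\chi_m\|_p\le C|v|^\beta$ for all $v$.

Remark 1 gives a local version of Condition C. The influence variables, the same as in Giné & Mason (2008), are $Y_i=\psi(X_i)-E\psi(X)$, where

$$\psi=\psi_0+\sum_{m=1}^r(-1)^{m-1}\chi_m,\qquad \psi_0(y)=\varphi(y,\mathbf F(y))+\int_y^\infty g_0(x)\,dx.$$

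Put $\bar Y_n=n^{-1}\sum_iY_i$ and $\mathcal H_n=[a_n,b_n]^r$, where $0<a_n\le b_n\le1$. With $\eta_{\mathbf h}(x)=E\kappa_{\mathbf h}(x-X)-\mathbf F(x)$, we measure the smoothing bias by

$$B_n=\sup_{\mathbf h\in\mathcal H_n}\Big\{\big|E\,\dot\varphi(X)\cdot\eta_{\mathbf h}(X)\big|+E|\eta_{\mathbf h}(X)|^2\Big\}.$$

Finally, let

$$\gamma=\max\{4r-3,\ (2r-1)(1+1/q)\}=\begin{cases}4r-2,&q=1,\\ 4r-3,&q\ge2,\ r\ge2,\\ 1+1/q,&r=1.\end{cases}$$

**Theorem 1.** *Assume Conditions A–D. If $na_n^\gamma\to\infty$, $b_n=O(n^{-\epsilon})$ for some $\epsilon>0$, and $\sqrt nB_n\to0$, then*

$$E\sup_{\mathbf h\in\mathcal H_n}n\,\big|T_{n,q}(\mathbf h)-T(F)-\bar Y_n\big|^2\to0.\tag{3}$$

*In particular, $\sqrt n\{T_{n,q}(\mathbf h)-T(F)\}\to_dN(0,EY_1^2)$ uniformly in $\mathbf h\in\mathcal H_n$.*

We prepare the proof with some notation. Write $a=a_n$, $\mathbf a=(a,\dots,a)$ and

$$\delta=(na^{2r-1})^{-1/2},\quad \tau=a^{-k}\delta=(na^{4r-3})^{-1/2},\quad \sigma=\frac{1+\tau}{\sqrt n},\quad \rho=\frac{\log n}{na^r},\quad\bar\rho=\rho+\sigma^{1/2}.$$

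Lemmas 1–3 and Proposition 1 assume only Conditions A–C and, for some $\epsilon>0$ and all large $n$,

$$n^{\epsilon-1}\le a_n\le b_n\le n^{-\epsilon},\qquad B_n=O(\sigma).\tag{4}$$

The letters $C,c$ denote positive constants that may change from line to line and do not depend on $n$ or $\mathbf h$. Since $\sigma\ge\tau/\sqrt n$,

$$a^{-k}\sigma^{1/2}\le(1+\tau)a^{1/4}.\tag{5}$$

Also $\rho=\delta(na)^{-1/2}\log n=a^{-k}(na)^{-1}\log n$. So (4) gives

$$a^{-k}\bar\rho+\rho\delta\le C(1+\tau)n^{-c},\qquad \rho=o(\delta),\qquad\rho=o(a^{-k}).\tag{6}$$

Lebesgue norms are written $\|\cdot\|_p$. For a random variable $U$, put $\|U\|_{(p)}=(E|U|^p)^{1/p}$. We use the same symbol for a random array $U=(U_i)_{i\le n}$, with $|U|$ replaced by $(n^{-1}\sum_i|U_i|^2)^{1/2}$, and for a random $n\times n$ matrix, with $|U|$ replaced by the operator norm. Suprema in $\mathbf h$ are over $\mathcal H_n$; they are measurable on the completed probability space. Define

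$$d=d(\mathbf h,\mathbf h')=\max_m\Big|\frac a{h_m}-\frac a{h'_m}\Big|\le1,\qquad \delta(\mathbf h)=\max_m(nh_m^{2m-1})^{-1/2}\le\delta,\qquad\theta=\frac\beta{4r}.$$

**Lemma 1.** *The functions $K_m,K_m',\dots,L_m$ are integrable. For $\mathbf h,\mathbf h'\in\mathcal H_n$, the difference $D=\kappa_{\mathbf h}-\kappa_{\mathbf h'}$ satisfies*

$$\|D\|_2\le C\sqrt n\,\delta d^\theta,\qquad \delta(\mathbf h')\|D\|_1\le C\tau d^\theta,\qquad \|D\|_1\le C\min(a^{-k},a^{-r}d^{2\theta}).$$

*Proof.* Let $g\in L_1$ and let $g^{(j)}$ have finite total variation $V$. The $j$th difference of $g$ with step $y>0$, divided by $y^j$, is an average of translates of $g^{(j)}$ by at most $jy$. Hence

$$\|g^{(j)}\|_1\le(2/y)^j\|g\|_1+jyV.\tag{7}$$

Applying (7) to $K_m$ with $j=m-1,m-2,\dots$ proves the first assertion, and shows that $K_m$ has bounded variation.

For $1/2\le v<1$, take $g=K_m-vK_m(v\,\cdot)$. Splitting the integral at $|z|=R$ gives $\|g\|_1\le C\{R(1-v)+R^{-\beta}\}$ for $R\ge1$. With $R=(1-v)^{-1/2}$ this yields $\|g\|_1\le C(1-v)^{\beta/2}$. Now (7) with $y=(1-v)^{\beta/(2m)}$ gives

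$$\|L_m-v^mL_m(v\,\cdot)\|_1\le C(1-v)^{2\theta},$$

a bound that is trivial for $0<v<1/2$.

Let $u\in[a,1]$ be the larger of $a/h_m$ and $a/h_m'$. Rescaling, and using that $L_m$ is bounded, we find for the $m$th coordinate of $D$

$$\|D_m\|_1\le Ca^{1-m}u^{m-1-2\theta}d^{2\theta},\qquad \|D_m\|_2^2\le Ca^{1-2m}u^{2m-1-2\theta}d^{2\theta}.$$

Since $D_0=0$ and $\|\kappa_{m,h_m}\|_1\le Ca^{1-m}$, the first and third bounds follow. For the second, if $r\ge2$ then $\|D\|_1\le Ca^{-k}d^{2\theta}$. If $r=1$, use $\delta(\mathbf h')\le\delta u^{1/2}$ and $2\theta\le1/2$. q.e.d.

By Lemma 1 and integration by parts, $E\kappa_{m,h}(x-X)=\int K_m(z)f^{(m-1)}(x-hz)dz$. In particular $\eta_{\mathbf h}$ is uniformly bounded. Let $\alpha_n(g)=n^{-1/2}\sum_i\{g(X_i)-Eg(X)\}$ and

$$\psi_{\mathbf h}(y)=\varphi(y,\mathbf F(y))+E\,\dot\varphi(X)\cdot\kappa_{\mathbf h}(X-y),$$

$$M(\mathbf h)=nT_n(\mathbf h)-\sum_i\psi_{\mathbf h}(X_i),\qquad N(\mathbf h)=\frac{M(\mathbf h)-EM(\mathbf h)}{\sqrt n}.$$

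Then

$$\sqrt n\{T_n(\mathbf h)-ET_n(\mathbf h)\}=\alpha_n(\psi_{\mathbf h})+N(\mathbf h).\tag{8}$$

Let $\mathbf h^{[l]}\in\mathcal H_n$ be obtained by rounding each $a/h_m$ up to a multiple of $2^{-l}$. It takes at most $2^{lr}$ values, it determines $\mathbf h^{[l-1]}$, and $\mathbf h^{[0]}=\mathbf a$. Let $l_n$ be the least integer with $2^{l_n}\ge n^{(r+1)/(2\theta)}$.

**Proposition 1.** *For $0\le l\le l_n$,*

$$\Big\|\sup_{\mathbf h}|N(\mathbf h)-N(\mathbf h^{[l]})|\Big\|_{(2)}\le C\{\tau2^{-l\theta/2}+(1+\tau)n^{-c}\}.\tag{9}$$

*Moreover, $\|\sup_{\mathbf h}|N(\mathbf h)|\|_{(2)}\le C(\tau+n^{-c})$.*

*Proof. Step 1.* We compute the effect of replacing one observation. Let $(\tilde X_j)$ be an independent copy of the sample, and let $M^{(j)}$ be $M(\mathbf h)$ with $\tilde X_j$ in place of $X_j$. Put

$$\Delta_i=Z_i-\mathbf F(X_i),\qquad\xi_i=\Delta_i-\eta_{\mathbf h}(X_i),$$

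$$\zeta_j=\frac1{n-1}\sum_{i\ne j}\dot\varphi(X_i)\cdot\kappa_{\mathbf h}(X_i-X_j)-\int\dot\varphi(x)\cdot\kappa_{\mathbf h}(x-X_j)\,dF(x),$$

$$V_j=\varphi(X_j,Z_j)-\varphi(X_j,\mathbf F(X_j))+\zeta_j .$$

Let $\tilde V_j$ be $V_j$ with $\tilde X_j$ in place of $X_j$. Set $e_{jj}=0$ and, for $i\ne j$,

$$e_{ij}=\frac{\kappa_{\mathbf h}(X_i-X_j)-\kappa_{\mathbf h}(X_i-\tilde X_j)}{n-1},\qquad \Gamma_{ij}=\int_0^1\nabla\varphi(X_i,Z_i-ve_{ij})\,dv-\dot\varphi(X_i).$$

The replacement turns $Z_i$ into $Z_i-e_{ij}$ for $i\neq j$. Therefore

$$M-M^{(j)}=V_j-\tilde V_j+\sum_{i\ne j}\Gamma_{ij}\cdot e_{ij}.\tag{10}$$

In this proof a prime denotes evaluation at $\mathbf h'$. Since $|e_{ij}|\le C\rho$, Condition C gives

$$|\Gamma_{ij}|\le C(|\Delta_i|+\rho),\qquad|\Gamma_{ij}-\Gamma'_{ij}|\le C(|\Delta_i-\Delta_i'|+\rho).\tag{11}$$

*Step 2.* We bound the factors in (10). Fix $p\ge2$; constants may depend on $p$. Given $X_i$, each of $\xi_i$ and $\zeta_i$ is an average of $n-1$ centered i.i.d. terms bounded by $Ca^{-r}$. By Theorem 2A(i), Lemma 1 and Minkowski's inequality,

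$$\|\xi\|_{(p)}+\|\zeta\|_{(p)}\le C(\delta(\mathbf h)+\rho),\qquad\|\xi-\xi'\|_{(p)}+\|\zeta-\zeta'\|_{(p)}\le C(\delta d^\theta+\rho).$$

By Theorem 2A(ii), the array $(\eta_{\mathbf h}(X_i))_i$ has norm at most $C(B_n+n^{-1}\log n)^{1/2}\le C\sigma^{1/2}$. These arguments use only the marginal laws of the $\xi_i,\zeta_i$ and the independence of the $\eta_{\mathbf h}(X_i)$, so they also apply to the corresponding terms of $\tilde V$. As $\varphi(x,\cdot)$ is Lipschitz, each of the arrays $U=\Delta,V,\tilde V$ satisfies

$$\|U\|_{(p)}\le C(\delta(\mathbf h)+\bar\rho),\qquad\|U-U'\|_{(p)}\le C(\delta d^\theta+\bar\rho).\tag{12}$$

Consider the matrices $\mathsf A=(|e_{ij}|)$ and $\mathsf A_1=(|e_{ij}-e'_{ij}|)$. By Schur's test, the operator norm of each is at most its largest row or column sum. The $i$th row sum is an average of i.i.d. terms given $X_i$, and so is the $j$th column sum given $(X_j,\tilde X_j)$. The terms are bounded by $Ca^{-r}$. Because $f$ is bounded, their conditional means are at most $Ca^{-k}$ for $\mathsf A$ and $C\|D\|_1$ for $\mathsf A_1$. Theorem 2A(ii) and (6) give

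$$\|\mathsf A\|_{(p)}\le Ca^{-k},\qquad\|\mathsf A_1\|_{(p)}\le C(\|D\|_1+\rho).\tag{13}$$

*Step 3.* Write $\Gamma\cdot e-\Gamma'\cdot e'=(\Gamma-\Gamma')\cdot e+\Gamma'\cdot(e-e')$. Apply Theorem 1A to $M-M'$, and then (10)–(13) with the Cauchy–Schwarz inequality. This gives

$$\begin{aligned}\|N(\mathbf h)-N(\mathbf h')\|_{(p)}&\le Ca^{-k}(\delta d^\theta+\bar\rho)+C(\|D\|_1+\rho)(\delta(\mathbf h')+\bar\rho)\\&\le C\{\tau d^\theta+(1+\tau)n^{-c}\},\end{aligned}$$

where the last step uses Lemma 1 and (6). The exponent $c$ does not depend on $p$. In the same way,

$$\|N(\mathbf a)\|_{(p)}\le Ca^{-k}(\delta+\bar\rho)\le C(\tau+n^{-c}).\tag{14}$$

Bounding a maximum by an $\ell_p$ sum, we obtain

$$\Big\|\sup_{\mathbf h}|N(\mathbf h^{[l_n]})-N(\mathbf h^{[l]})|\Big\|_{(p)}\le C\sum_{i=l+1}^{l_n}2^{ir/p}\{\tau2^{-i\theta}+(1+\tau)n^{-c}\}.$$

Choose $p\ge2r/\theta$ so large that $2^{l_nr/p}=O(n^{c/2})$. The right side is then of the form (9).

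*Step 4.* It remains to compare $\mathbf h$ with $\mathbf h'=\mathbf h^{[l_n]}$. Lemma 1 gives $\|D\|_1\le C/n$, so

$$\|\psi_{\mathbf h}-\psi_{\mathbf h'}\|_\infty+|ET_n(\mathbf h)-ET_n(\mathbf h')|\le C/n.\tag{15}$$

Let $\phi_m(x,y)$ be the symmetrization of $a^r|D_m(x-y)|$, and $U_n(\phi_m)$ the associated U-statistic. Then

$$|T_n(\mathbf h)-T_n(\mathbf h')|\le Ca^{-r}\sum_mU_n(\phi_m).$$

The functions $\phi_m$ lie in a fixed uniformly bounded class of VC type (see the Appendix), and $\sup_xE\phi_m(x,X)\le Ca^r/n$. Thus $U_n(\phi_m)\le Ca^r/n+|U_n(\pi_2\phi_m)|$, where $\pi_2$ is the second Hoeffding projection, and $E\phi_m^2\le C/n$. Theorem 3A, with variance bound a large multiple of $n^{-1}\log n$, gives

$$\Big\|\sup_{\mathbf h}|U_n(\pi_2\phi_m)|\Big\|_{(2)}\le C(n^{-1}\log n)^{3/2}.$$

Hence

$$\Big\|\sup_{\mathbf h}|N(\mathbf h)-N(\mathbf h^{[l_n]})|\Big\|_{(2)}\le C\big(n^{-1/2}+\rho\sqrt{\log n}\big)\le C(1+\tau)n^{-c}.$$

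This proves (9). The last assertion follows from (9) with $l=0$ and (14). q.e.d.

**Lemma 2.** *Suppose that a fixed function $\psi^*$ satisfies*

$$\sup_{\mathbf h}\|(\psi_{\mathbf h}-\psi^*)(X)\|_{(2)}\le C(1+\tau)n^{-c}.\tag{16}$$

*Then $\|\sup_{\mathbf h}|\alpha_n(\psi_{\mathbf h}-\psi^*)|\|_{(2)}\le C(1+\tau)n^{-c}$, with a smaller $c$. Under Condition D, (16) holds with $\psi^*=\psi$.*

*Proof.* We have $\|\psi_{\mathbf h}-\psi_{\mathbf a}\|_\infty\le Ca^{-k}$ and $n^{-1/2}\le\sigma^{1/2}$. By Theorem 2A(i), (5) and (16),

$$\|\alpha_n(\psi_{\mathbf h}-\psi_{\mathbf a})\|_{(p)}\le C(1+\tau)n^{-c},$$

with $c$ independent of $p$. Taking $p$ large bounds the maximum over the grid points $\mathbf h^{[l_n]}$, and (15) extends the bound to $\mathcal H_n$. The single term $\alpha_n(\psi_{\mathbf a}-\psi^*)$ is bounded by (16).

Under Condition D, integration by parts gives, for almost every $y$,

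$$\psi_{\mathbf h}(y)-\psi(y)=\sum_{m=1}^r(-1)^{m-1}\int K_m(z)\{\chi_m(y+h_mz)-\chi_m(y)\}\,dz.$$

Since $f$ is bounded, the $L_2(F)$ norm of this function is at most $Cb_n^\beta$. q.e.d.

**Lemma 3.** $\ \sup_{\mathbf h}|ET_{n,q}(\mathbf h)-T(F)|\le C(B_n+\delta^{q+1})$.

*Proof.* Let $\mu=\mathbf F+\eta_{\mathbf h}$, and let $\bar\xi_\nu(x)$ be the average of $\nu$ independent copies of $\kappa_{\mathbf h}(x-X)-\mu(x)$. Then

$$E\bar T_{n,j}(\mathbf h)=\int E\varphi\big(x,\mu(x)+\bar\xi_{n_j-1}(x)\big)\,dF(x).$$

Expand $\varphi(x,\cdot)$ to degree $q$ about $\mu(x)$. By Condition C and Theorem 2A(i), the remainder has expectation $O(\delta^{q+1})$, uniformly in $x$.

Consider a monomial of degree $i$, $1\le i\le q$, in the coordinates of $\bar\xi_\nu(x)$. Expand it and group equal indices. Terms in which an index occurs only once have mean zero. So the expectation is $\nu^{-i}$ times a polynomial in $\nu$ of degree at most $i/2$ with no constant term. It is therefore a linear combination of $\nu^{-1},\dots,\nu^{-(q-1)}$, which the weights annihilate by (2). Thus

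$$ET_{n,q}(\mathbf h)=E\varphi(X,\mu(X))+O(\delta^{q+1}).$$

A first order expansion about $\mathbf F(X)$ gives $|E\varphi(X,\mu(X))-T(F)|\le CB_n$. q.e.d.

*Proof of Theorem 1.* First assume only Conditions A–C, (4) and (16). Apply (8) and Lemma 2 to each block $I$; replacing $n$ by $n_j$ changes only constants. Since $\sum w_j=1$ and $n-jn_j<q$, the terms linear in $\psi^*$ add up to $\alpha_n(\psi^*)$, with an error $O(n^{-1/2})$ in $L_2$. Writing $N^I$ for the process $N$ of the block $I$, we obtain

$$\sqrt n\{T_{n,q}(\mathbf h)-ET_{n,q}(\mathbf h)\}=\alpha_n(\psi^*)+\sum_{j=1}^q\frac{w_j}j\sqrt{\frac n{n_j}}\sum_{I:\,|I|=n_j}N^I(\mathbf h)+R_n(\mathbf h),\tag{17}$$

where $\|\sup_{\mathbf h}|R_n(\mathbf h)|\|_{(2)}\le C(1+\tau)n^{-c}$.

Under the hypotheses of the theorem, (4) holds because $\gamma>1$, and we may take $\psi^*=\psi$. By (17), Proposition 1 and Lemma 3, the square root of the left side of (3) is at most

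$$C\big(\tau+\sqrt n\,\delta^{q+1}+\sqrt nB_n+n^{-c}\big).$$

The condition $na_n^\gamma\to\infty$ says precisely that the first two terms tend to zero. q.e.d.

The following consequence is immediate.

**Corollary 1.** *Under the hypotheses of Theorem 1, any random bandwidths with $P(\hat{\mathbf h}_n\in\mathcal H_n)\to1$ satisfy $\sqrt n\{T_{n,q}(\hat{\mathbf h}_n)-T(F)\}\to_dN(0,EY_1^2)$.*

**Remark 1.** Suppose that the Lipschitz requirements of Condition C hold only on a bounded open convex set containing the closure of the range of $\mathbf F$. Let $\Theta$ be smooth, compactly supported in this set, and equal to 1 near that closure. The function

$$\varphi(x,\mathbf F(x))+\Theta(y)\{\varphi(x,y)-\varphi(x,\mathbf F(x))\}$$

satisfies Condition C and has the same $T(F)$, $Y_i$ and $B_n$ as $\varphi$.

In the setting of Theorem 1, apply Theorem 3A to the functions $a^m\kappa_{m,h}(x-\cdot)$, with variance bound $Ca$. This gives $\max_i\sup_{\mathbf h}|\xi_i|=O_p(\delta\sqrt{\log n})=o_p(1)$. If also

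$$\max_{i\le n}\sup_{\mathbf h}|\eta_{\mathbf h}(X_i)|=o_p(1),\tag{18}$$

then the original and modified estimators agree on $\mathcal H_n$ with probability tending to one. The supremum in (3) then tends to zero in probability for the original $\varphi$. Condition (18) holds, for instance, when $f^{(k)}$ is uniformly continuous.

**Remark 2.** The case $q=1$ contains Theorem 1 of Giné & Mason (2008). Take for $a_n,b_n$ the smallest and largest of their bandwidths, and set $\varphi=0$ for $x$ outside the support of $f$.

- Their Conditions I and IV–VI give A, B and D with $p=\infty$. Boundedness of $\chi_m$ follows by comparing it with the $(m-1)$th difference of the bounded function $g_m$.
- Their Condition III is the local condition of Remark 1. For $q=1$, our proof of (3) uses only integrability of $\varphi(X,\mathbf F(X))$.
- Their Condition II gives $|\eta_{\mathbf h}|\le Cb_n^{2r-1+\alpha}H$ with $EH^2(X)<\infty$. Their Condition VIII then yields $\sqrt nB_n\to0$, (18), and our conditions on $a_n$ and $b_n$.

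## 3 Small bandwidths and necessity of the bandwidth condition

Let $\mathbf e_r$ be the last coordinate vector of $\mathbb R^{r+1}$. The next condition is automatic when $q\ge2$.

**Condition E.** For $F$-almost every $x$, the function $z\mapsto\partial_r\varphi(x,\mathbf F(x)+z\mathbf e_r)$ has a derivative $\varphi_{rr}(x)$ at $z=0$.

By Condition C, $\varphi_{rr}$ is bounded. Write $\hat g(\omega)=\int e^{-i\omega x}g(x)dx$, and let $W$ be the centered Gaussian process with covariance

$$EW(u)W(u')=\frac1{4\pi}\int\varphi_{rr}^2f^4\,dx\ \int\omega^{4r-4}|\hat K_r(u\omega)|^2|\hat K_r(u'\omega)|^2\,d\omega.\tag{19}$$

Its variance is proportional to $u^{3-4r}$. Put

$$v_q=\int_0^1\!\!\int_0^1\Big(\sum_{j=1}^q(-1)^{j-1}j\binom qjI\{\lfloor jx\rfloor=\lfloor jy\rfloor\}\Big)^2dx\,dy.$$

Then $v_1=1$ and $v_2=2$. Always $v_q\ge1$, since the sum integrates to 1.

**Theorem 2.** *Let $r\ge2$ and assume Conditions A–E. Let $b_n=\Lambda a_n$ with $\Lambda\ge1$ fixed, and suppose that*

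$$na_n^{2r-1}\to\infty,\qquad na_n^{4r-3}=O(1),\qquad na_n^{2r-3/2}B_n=O(1).$$

*Then, in $\mathbb R\times\ell_\infty([1,\Lambda]^r)$, with the second component indexed by $\lambda=(\lambda_1,\dots,\lambda_r)$,*

$$\Big(\sqrt n\,\bar Y_n,\ na_n^{2r-3/2}\big\{T_{n,q}(a_n\lambda)-ET_{n,q}(a_n\lambda)-\bar Y_n\big\}\Big)\to_d\big(G,\ \sqrt{v_q}\,W(\lambda_r)\big),$$

*where $G$ is $N(0,EY_1^2)$ and independent of $W$.*

In particular, for $a_n=n^{-1/(4r-3)}$ the process $\sqrt n\{T_{n,q}-ET_{n,q}\}(a_n\lambda)$ converges to $G+\sqrt{v_q}\,W(\lambda_r)$.

*Proof.* Here (4) holds, $\tau$ is bounded away from zero, $\delta\to0$, and $\bar\rho=o(\delta)$ by (6). The normalizing factor $na^{2r-3/2}$ equals $\sqrt n/\tau$. For fixed $\lambda$, take $\mathbf h=a\lambda$, and set $g=\varphi_{rr}f$ and

$$\bar\kappa_\lambda(x,y)=\kappa_{r,a\lambda_r}(x-y)-E\kappa_{r,a\lambda_r}(x-X),$$

$$S_\lambda(y,z)=\int\bar\kappa_\lambda(x,y)\bar\kappa_\lambda(x,z)g(x)\,dx,\qquad H_\lambda=a^{2r-3/2}S_\lambda.$$

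The kernel $H_\lambda$ is symmetric and canonical, that is, centered in each variable.

*Step 1.* Let $\mathsf H_\lambda$ be the operator on $L_2(F)$ with kernel $H_\lambda$. We claim that

$$\|H_\lambda\|_\infty\le Ca^{-1/2},\qquad\|\mathsf H_\lambda\|\le Ca^{1/2},\qquad E(H_\lambda H_{\lambda'})(X_1,X_2)\to2EW(\lambda_r)W(\lambda'_r).\tag{20}$$

The first bound follows from $\sup_y\int\bar\kappa_\lambda^2(x,y)dF(x)\le Ca^{1-2r}$. For the second, note that for $\phi\in L_2(F)$,

$$E\bar\kappa_\lambda(\cdot,X)\phi(X)=\kappa_{r,a\lambda_r}*\{f(\phi-E\phi(X))\}.$$

By Young's inequality, this function has $L_2(\mathbb R)$ norm at most $Ca^{-k}\|\phi(X)\|_{(2)}$. Hence $\|\mathsf H_\lambda\|\le Ca^{2r-3/2-2k}=Ca^{1/2}$.

For the limit, Fubini's theorem gives

$$E(S_\lambda S_{\lambda'})(X_1,X_2)=\iint g(x)g(x')\Sigma(x,x')^2\,dx\,dx',$$

where $\Sigma(x,x')=E\bar\kappa_\lambda(x,X)\bar\kappa_{\lambda'}(x',X)$. Uniformly in $x$ and $v$,

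$$\Sigma(x,x+av)=a^{1-2r}\int\kappa_{r,\lambda_r}(z)\kappa_{r,\lambda'_r}(z+v)f(x-az)\,dz+O(1).$$

As $g$ is integrable, the $O(1)$ term is negligible after normalization. Substitute $x'=x+av$. For fixed $v$, the integral in $x$ converges by continuity of translations in $L_1$. It is dominated by $C(\int|\kappa_{r,\lambda_r}(z)\kappa_{r,\lambda'_r}(z+v)|dz)^2$, which is integrable in $v$. Thus

$$E(H_\lambda H_{\lambda'})(X_1,X_2)\to\int g^2f^2\,dx\int\Big(\int\kappa_{r,\lambda_r}(z)\kappa_{r,\lambda'_r}(z+v)\,dz\Big)^2dv.$$

Plancherel's identity completes the proof of (20).

*Step 2.* Put $Q=(n-1)^{-1}\sum_{i<l}S_\lambda(X_i,X_l)$. We show that

$$\|N(a\lambda)-n^{-1/2}Q\|_{(2)}=o(\tau).\tag{21}$$

By Theorem 1A, it suffices to prove that the array $(M-M^{(j)})-(Q-Q^{(j)})$, $j\le n$, has $\|\cdot\|_{(2)}$ norm $o(\tau)$.

In (10), the array $V-\tilde V$ has norm $O(\delta)=o(\tau)$. The matrices $(|e_{ij,m}|)$ formed from coordinates $m<r$ have norms $O(a^{1-k}+\rho)=o(a^{-k})$, by the proof of (13). So these coordinates also contribute $o(\tau)$.

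For the last coordinate, Conditions C and E give

$$\partial_r\varphi(x,\mathbf F(x)+z\mathbf e_r)-\partial_r\varphi(x,\mathbf F(x))=\{\varphi_{rr}(x)+\varepsilon(x,z)\}z,\tag{22}$$

where $\varepsilon$ is bounded and tends to 0 with $z$ for $F$-almost every $x$. Therefore

$$\Big|\Gamma_{ij,r}-\frac{\varphi_{rr}(X_i)}{n-1}\sum_{l\ne i,j}\bar\kappa_\lambda(X_i,X_l)\Big|\le|\varepsilon(X_i,\xi_{i,r})\xi_{i,r}|+C\Big(\sum_{m<r}|\xi_{i,m}|+|\eta_{\mathbf h}(X_i)|+\rho\Big).$$

The right side does not depend on $j$, and as an array in $i$ it has $\|\cdot\|_{(4)}$ norm $o(\delta)$. Indeed, $\|\xi_{1,m}\|_{(4)}\le C(a\delta+\rho)$ for $m<r$, and $\bar\rho=o(\delta)$. Also $\|\xi_{1,r}\|_{(8)}\le C\delta\to0$, so $\|\varepsilon(X_1,\xi_{1,r})\|_{(8)}\to0$ by bounded convergence.

By (13), $M-M^{(j)}$ therefore equals, up to an array of norm $o(\tau)$,

$$\frac1{(n-1)^2}\sum_{i\ne l;\ i,l\ne j}J_j(X_i,X_l),\qquad J_j(x,y)=\varphi_{rr}(x)\{\bar\kappa_\lambda(x,X_j)-\bar\kappa_\lambda(x,\tilde X_j)\}\bar\kappa_\lambda(x,y).$$

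Given $(X_j,\tilde X_j)$, the kernel $J_j$ is centered in $y$, and its mean in $x$ is $S_\lambda(X_j,y)-S_\lambda(\tilde X_j,y)$. The displayed statistic is thus $\frac{n-2}{n-1}(Q-Q^{(j)})$ plus a conditionally canonical U-statistic. The latter has second moment at most $Cn^{-2}EJ_j^2\le C\delta^4=o(\tau^2)$. Since $\|Q-Q^{(j)}\|_{(2)}\le C\tau$ by (20), this proves (21).

*Step 3.* By (17) and (21), for each fixed $\lambda$ the second component in the theorem equals

$$\frac1n\sum_{i<l}c_{il}H_\lambda(X_i,X_l)+o_p(1),\qquad c_{il}=\sum_{j=1}^q\frac{w_jn^2}{jn_j(n_j-1)}I\{i,l\text{ share a block of size }n_j\}.$$

The $c_{il}$ are uniformly bounded, and $n^{-2}\sum_{i<l}c_{il}^2\to v_q/2$.

Let $H$ be a fixed finite linear combination of the $H_\lambda$, with operator $\mathsf H$, and let $u\in\mathbb R$. Consider the martingale differences

$$un^{-1/2}Y_l+n^{-1}\sum_{i<l}c_{il}H(X_i,X_l),\qquad l\le n.$$

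With $H_2(x,x')=EH(x,X)H(x',X)$, their conditional variances add up to

$$u^2EY_1^2+\frac{2u}{n^{3/2}}\sum_{i<l}c_{il}(\mathsf H\psi)(X_i)+\frac1{n^2}\sum_l\sum_{i,i'<l}c_{il}c_{i'l}H_2(X_i,X_{i'}).$$

We use (20) on each random part.

- The middle term has second moment at most $C\|\mathsf H\|^2\to0$.
- In the last term, the part with $i\ne i'$ has second moment at most $CEH_2^2(X_1,X_2)\le C\|\mathsf H\|^2EH^2\to0$.
- The part with $i=i'$ has mean $\frac12v_qEH^2+o(1)$ and variance at most $Cn^{-1}EH^4\le C/(na)\to0$.

The fourth moments of $n^{-1}\sum_{i<l}c_{il}H(X_i,X_l)$ add up over $l$ to at most $Cn^{-1}EH^4\to0$. Together with $EY_1^2<\infty$, this gives the Lindeberg condition. Theorem 4A and the Cramér–Wold device yield the asserted finite dimensional limits, including independence.

*Step 4.* The points $(a\lambda)^{[l]}/a$ form a finite set that does not depend on $n$. By (9) and (17), the normalized process differs from its values at these points, uniformly in $\lambda$, by at most $C2^{-l\theta/2}+o(1)$ in $L_2$. This gives asymptotic tightness (van der Vaart & Wellner (1996), Theorem 1.5.6). q.e.d.

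We can now prove a converse to Theorem 1.

**Theorem 3.** *Assume Conditions A–E, (4), $\sqrt nB_n\to0$ and $na_n^{2r-1}\to\infty$. Suppose that either*

*(i) $q=1$ and $\int\varphi_{rr}f^2\ne0$, or*

*(ii) $q\ge2$, $r\ge2$ and $\int\varphi_{rr}^2f^4>0$.*

*Then $\sup_{\mathbf h}\sqrt n\,|T_{n,q}(\mathbf h)-T(F)-\bar Y_n|\to0$ in probability if and only if $na_n^\gamma\to\infty$.*

*Proof.* Sufficiency is Theorem 1. For necessity, suppose that $na_n^\gamma$ is bounded along a subsequence. We work along it with $\mathbf h=\mathbf a$.

In case (ii), Theorem 2 applies. After a deterministic centering, $\tau^{-1}\sqrt n\{T_{n,q}(\mathbf a)-T(F)-\bar Y_n\}$ has a non-degenerate normal limit. It therefore does not tend to zero in probability. Since $\tau^{-1}$ is bounded, the assertion follows.

In case (i) we have $n^{-1/2}=O(\delta^2)$ and $\tau/\sqrt n=a^{1/2}\delta^2$. So (17) and Proposition 1 give

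$$T_n(\mathbf a)-ET_n(\mathbf a)-\bar Y_n=o_p(\delta^2).$$

Let $R(x,z)=\varphi(x,\mathbf F(x)+z)-\varphi(x,\mathbf F(x))-\dot\varphi(x)\cdot z$. Since $B_n=o(\delta^2)$,

$$ET_n(\mathbf a)-T(F)=ER(X_1,\Delta_1)+o(\delta^2).$$

We have $|\nabla R(x,z)|\le C|z|$ and $\|\Delta_1-\xi_{1,r}\mathbf e_r\|_{(2)}\le B_n^{1/2}+Ca^{1/2}\delta=o(\delta)$. Integrating (22) and using bounded convergence as before, we obtain

$$ER(X_1,\Delta_1)=\tfrac12E\varphi_{rr}(X_1)\xi_{1,r}^2+o(\delta^2).$$

Finally,

$$(n-1)E(\xi_{1,r}^2\mid X_1=x)=a^{1-2r}\int L_r^2(z)f(x-az)\,dz+O(1).$$

Consequently,

$$\delta^{-2}\{T_n(\mathbf a)-T(F)-\bar Y_n\}\to_p\tfrac12\|L_r\|_2^2\int\varphi_{rr}f^2\ne0,$$

while $\sqrt n\,\delta^2$ is bounded away from zero. q.e.d.

## 4 Densities in Besov classes

For $t>0$, let $\mathcal B^t$ be the Besov space $B^t_{2,\infty}(\mathbb R)$. It consists of the $g\in L_2(\mathbb R)$ for which

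$$\sup_{R>0}R^{2t}\int_{|\omega|>R}|\hat g(\omega)|^2d\omega<\infty.$$

In this section $f\in\mathcal B^s$ and $t=s-k>0$, so that $f,\dots,f^{(k)}\in\mathcal B^t$. We shall also assume that $g_m\in\mathcal B^t$. For smooth $\varphi$ this is automatic, by a telescoping argument of Meyer (1981).

**Proposition 2.** *Assume Condition A and $f\in\mathcal B^s$. If $\nabla\varphi$ has bounded continuous partial derivatives in $(x,y)$ of orders $0,\dots,\lfloor t\rfloor+2$, then $g_1,\dots,g_r\in\mathcal B^t$.*

*Proof.* Let $\Psi(x,y)=y_1\partial_m\varphi(x,y)$ and $\nu=\lfloor t\rfloor+1$. Choose a real Schwartz function $\Phi$ with $\hat\Phi$ compactly supported and equal to 1 near 0. Put $\mathbf F_j=2^j\Phi(2^j\cdot)*\mathbf F$. Then $\mathbf F_j\to\mathbf F$ almost everywhere, and for $i\le\nu$,

$$\|\mathbf F_j^{(i)}\|_\infty\le C2^{ji},\qquad\|(\mathbf F_{j+1}-\mathbf F_j)^{(i)}\|_2\le C2^{j(i-t)}.$$

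The second bound holds because the difference has spectrum in $|\omega|\asymp2^j$. We have $g_m=\Psi(\cdot,\mathbf F_0)+\sum_{j\ge0}u_j$, where

$$u_j=(\mathbf F_{j+1}-\mathbf F_j)\cdot\int_0^1\nabla\Psi\big(\cdot,\mathbf F_j+v(\mathbf F_{j+1}-\mathbf F_j)\big)\,dv.$$

The function $\Psi(\cdot,\mathbf F_0)$ has $\nu$ derivatives in $L_2$. The chain and product rules give $\|u_j^{(i)}\|_2\le C2^{j(i-t)}$ for $i\le\nu$. Hence, for $R\ge1$, the $L_2$ norm of $\hat g_m$ on $|\omega|>R$ is at most

$$CR^{-\nu}+C\sum_j2^{-jt}\min\{1,(2^j/R)^\nu\}\le CR^{-t}.$$

q.e.d.

**Theorem 4.** *Assume Conditions A–C, $f\in\mathcal B^s$ and $g_1,\dots,g_r\in\mathcal B^t$. Suppose that the kernels have order $\ell>2t$, in the sense that $|\hat K_m(\omega)-1|\le C|\omega|^\ell$.*

*(i) If $s>r-1+\gamma/4$, then (3) holds whenever*

$$na_n^\gamma\to\infty\quad\text{and}\quad nb_n^{4t}\to0.$$

*(ii) Let $r\ge2$, $r-3/4<s\le2r-7/4$, $q>(4t+1)/(4t-1)$ and $\Lambda\geq1$. For $a_n=n^{-2/(4s+1)}$,*

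$$\Big\|\sup_{\lambda\in[1,\Lambda]^r}|T_{n,q}(a_n\lambda)-T(F)|\Big\|_{(2)}\le Cn^{-4t/(4s+1)},$$

*where $C$ depends on $f$ only through the bounds in the hypotheses.*

*(iii) In the setting of (ii), take instead $a_n=\varepsilon_nn^{-2/(4s+1)}$, where $\varepsilon_n\to0$ and $\log(1/\varepsilon_n)=o(\log n)$. Then*

$$na_n^{2r-3/2}\{T_{n,q}(a_n\lambda)-T(F)\}\to_d\sqrt{v_q}\,W(\lambda_r)\quad\text{in }\ell_\infty([1,\Lambda]^r).$$

*Proof.* If $g,\tilde g\in\mathcal B^t$, the measure $|\hat g\,\hat{\tilde g}|\,d\omega$ gives mass at most $CR^{-2t}$ to $\{|\omega|>R\}$. Therefore

$$\int\min(1,|h\omega|^\ell)\,|\hat g\,\hat{\tilde g}|\,d\omega\le Ch^\ell\int_0^{1/h}R^{\ell-1-2t}dR\le Ch^{2t}.\tag{23}$$

The zeroth coordinate of $\eta_{\mathbf h}$ vanishes. Its $m$th coordinate has Fourier transform $\{\hat K_m(h_m\omega)-1\}\widehat{f^{(m-1)}}(\omega)$. Apply Plancherel's identity and (23) to the pairs $(g_m,f^{(m-1)})$ and $(f^{(m-1)},f^{(m-1)})$. As $f$ is bounded, this gives

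$$B_n\le Cb_n^{2t}.\tag{24}$$

If $t>k$, then $\chi_m\in\mathcal B^\beta$ for all small $\beta>0$. The computation (23), with $(2,\beta)$ in place of $(\ell,t)$, gives Condition D with $p=2$. In (i) we have $t>\gamma/4>k$, so Theorem 1 and (24) apply.

In (ii) and (iii), $\delta\to0$ and $\tau$ is bounded away from zero. Moreover,

$$a^{2t}=na^{2s+1/2}\,\tau/\sqrt n\le\tau/\sqrt n,\tag{25}$$

so (4) holds. If $t>k$, then (16) holds with $\psi^*=\psi$.

If $t\le k$, take $\psi^*=\psi_0$ and $t'=t-1/8>0$. We have

$$|\hat\kappa_{m,h_m}(\omega)|\le C\min(1+|\omega|,1/a)^k\le Ca^{t'-k}(1+|\omega|)^{t'},$$

and $\int(1+|\omega|)^{2t'}|\hat g_m|^2d\omega<\infty$. By Plancherel's identity, (25) and (5),

$$\|\psi_{\mathbf h}-\psi_0\|_2\le Ca^{t'-k}\le C(1+\tau)a^{1/8}.$$

Thus (16), and with it (17), holds in both cases.

For $a=n^{-2/(4s+1)}$ we have $\tau/\sqrt n=n^{-4t/(4s+1)}$ and $\delta^2=n^{-(4t-1)/(4s+1)}$. The condition on $q$ therefore gives $\delta^{q+1}\le n^{-c}\tau/\sqrt n$. This remains true for large $n$ with the bandwidth in (iii). Part (ii) now follows from (17), Proposition 1, Lemma 3 and (24).

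In (iii), $na^{2s+1/2}\to0$, so the bias is $o(\tau/\sqrt n)$ by Lemma 3, (24) and (25). Also $\tau\to\infty$, so $\alpha_n(\psi^*)/\tau\to_p0$. The proof of Theorem 2 uses Condition D only through (17) and the square integrability of $\psi(X)$. It therefore applies with $\psi^*$ in place of $\psi$, and gives the stated limit. q.e.d.

Part (i) gives the smoothness conditions in the table of Section 1. For $r\ge2$, the threshold $2r-7/4=2k+1/4$ and the rate in (ii) match the lower bound of Birgé & Massart (1995).

**Remark 3.** If $s>2r-3/2$, then $4r-2<2s+1<4t$. Bandwidths of order $n^{-1/(2s+1)}$, which are optimal for estimating $f$, thus lie strictly inside the range allowed for Levit's estimator. By Corollary 1, any selector of this order can be used without undersmoothing. Also, for each $q$, the bandwidth $n^{-1/\gamma}\log n$ works for every $s$ above the threshold in (i).

**Remark 4.** For the regularized Fisher information of Section 1 we have $r=2$ and $\varphi_{22}=2(1+f)^{-2}$. Cut $\varphi$ off smoothly outside a neighborhood of the range of $\mathbf F$. Then Proposition 2 and both cases of Theorem 3 apply. Levit's estimator requires exactly $na_n^6\to\infty$, and the half-sample jackknife exactly $na_n^5\to\infty$. The sufficient smoothness falls from $s>4$ to $s>5/2$ and $s>9/4$, respectively.

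## 5 Conclusion

Two different effects limit the bandwidth of Levit's estimator. Its nonlinearity bias becomes visible at $n^{-1/(4r-2)}$, whereas for $r\ge2$ its fluctuations remain linear down to $n^{-1/(4r-3)}$. Removing the bias by a jackknife therefore extends the uniform in bandwidth clt to the optimal smoothness.

In two cases we do not claim sharpness. For $r=1$, Theorem 4 gives $s>1/4+1/(4q)$, so approaching the optimal value $1/4$ takes more derivatives of $\varphi$ than the Taylor-corrected estimators cited in Section 1 need. When $\varphi_{rr}=0$, smaller bandwidths may be admissible, as they are for the linear integrands in Section 4 of Giné & Mason (2008).

## Appendix

The following known results are stated in the notation of Section 2. Throughout, $p\ge2$.

**Theorem 1A** (Boucheron *et al.* (2005), Theorem 2, with Jensen's inequality). *Let $M$ be a bounded measurable function of $n$ independent variables. Let $M^{(j)}$ be its value when the $j$th variable is replaced by an independent copy. Then*

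$$n^{-1/2}\|M-EM\|_{(p)}\le C_p\big\|(M-M^{(j)})_{j\le n}\big\|_{(p)}.$$

**Theorem 2A** (Bernstein's inequality, integrated).

*(i) The average $\bar U$ of $\nu$ independent copies of a variable $U$ with $|U|\le A$ satisfies*

$$\|\bar U-EU\|_{(p)}\le C_p\big(\nu^{-1/2}\|U\|_{(2)}+A/\nu\big).$$

*(ii) Consider at most $2n$ random variables. Suppose that each is, conditionally on some $\sigma$-field of its own, an average of at least $n-1$ i.i.d. variables with values in $[0,A]$ and mean at most $\mu$. Then their maximum has $\|\cdot\|_{(p)}$ norm at most $C_p(\mu+An^{-1}\log n)$.*

A uniformly bounded class of functions is of *VC type* if its $L_2(Q)$ covering numbers at radius $\varepsilon\le1$ are at most $C\varepsilon^{-v}$, for some $C,v$ and all probability measures $Q$. If $L$ has bounded variation, its compositions with affine real functions on a Euclidean space form such a class (Nolan & Pollard (1987), Lemma 22). The property is preserved under sums, absolute values and multiplication by scalars in $[-1,1]$.

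**Theorem 3A** (Giné & Mason (2007), Corollary 1; see also Giné & Mason (2008), Theorem 1A). *Let $j\in\{1,2\}$, and let $\mathcal F$ be a uniformly bounded, measurable, VC type class of symmetric functions of $j$ variables. Let $U_n$ denote the U-statistic of order $j$, and $\pi_j$ the projection that centers a kernel in each variable. There are constants $C_1,C_2$, depending only on the bound and the VC characteristics, with the following property. If $\sup_{\mathcal F}E\phi^2\le\varsigma^2\le1/4$ and $n\varsigma^2\ge C_2\log(1/\varsigma)$, then*

$$\Big\|\sup_{\phi\in\mathcal F}|U_n(\pi_j\phi)|\Big\|_{(2)}\le C_1\varsigma\Big(\frac{\log(1/\varsigma)}n\Big)^{j/2}.$$

**Theorem 4A** (Hall & Heyde (1980), Corollary 3.1 and the remarks following it). *Suppose that a square integrable martingale difference array satisfies the Lindeberg condition, and that the row sums of its conditional variances converge in probability to a constant $v$. Then its row sums converge in law to $N(0,v)$.*
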